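# A Short Proof of Likelihood Traps on Boltzmann Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferudun showed that the exact likelihood of a binary restricted Boltzmann machine on a tree with $k$ hidden vertices can have $2^k$ finite local maxima with different visible laws, only one of which is global. We prove the full theorem without computing a derivative. Given the center of the tree, the law of two sibling leaves is the product of its marginals plus a covariance term. The inequality $\log(1+s)\le s$ shows that, near a trap, the marginals lose at least as much likelihood as the covariance gains. The same identity also recovers the threshold between maxima and saddles for one hidden unit.

## 1 The model and the theorem

A binary restricted Boltzmann machine places a spin $s_i\in\{-1,1\}$ at each vertex of a bipartite graph, one side of which is visible and the other hidden. The joint law is proportional to $\exp\{\sum_i a_is_i+\sum_{ij}w_{ij}s_is_j\}$, where the second sum runs over the edges. Let $\theta$ list all biases $a_i$ and weights $w_{ij}$, and let $p_\theta$ be the law of the visible spins. The log likelihood of a target law $q$ is

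$$\ell_q(\theta)=\mathbb E_q\log p_\theta .$$

Local maximality refers to arbitrary small changes of $\theta$, including changes to weights that are zero.

For $k\ge1$, the tree $T_k$ consists of $k$ branches sharing a visible center $X_0$. Branch $j$ has a hidden vertex $H_j$ whose neighbors are $X_0$ and two visible leaves $Y_j,Z_j$. Each branch carries three weights and three biases. With the bias of the center, there are $6k+1$ parameters. For $0<|\rho|<1$, put

$$q_{\rm pair}(y,z)=\frac{1+\rho yz}{4},\qquad q_k(x_0,y,z)=\frac12\prod_{j=1}^k q_{\rm pair}(y_j,z_j),$$

$$\Delta(\rho)=\mathrm{KL}(q_{\rm pair}\,\|\,\mathrm{Unif})=\frac{1+\rho}{2}\log(1+\rho)+\frac{1-\rho}{2}\log(1-\rho)>0 .$$

**Theorem 1** (Ferudun [1, Theorem 1])**.** *Let $\rho=1/4$ and $t=\frac12\log3$. For $S\subseteq\{1,\dots,k\}$, let $\theta_S$ have zero biases, with weights $(0,t,t)$ on $(X_0H_j,Y_jH_j,Z_jH_j)$ if $j\in S$ and weights $(t,0,0)$ if $j\notin S$. Then $\theta_S$ is a local maximum of $\ell_{q_k}$ on $\mathbb R^{6k+1}$, and its value lies $(k-|S|)\Delta(1/4)$ below the global maximum. The $2^k$ laws $p_{\theta_S}$ are pairwise different, and $p_{\theta_S}=q_k$ exactly when $|S|=k$. The target $q_k$ has full support and is the empirical law of $2\cdot16^k$ observations.*

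Sections 2 and 3 contain the whole proof.

## 2 The three-leaf inequality

Take one branch, with spins $X,H,Y,Z$ and parameters $\beta=(a_2,a_3,c,r,u,v)$. Given $X=x$, the law of $(H,Y,Z)$ is proportional to

$$\exp\{a_2y+a_3z+h(c+rx+uy+vz)\}.$$

Write $p_\beta(y,z\mid x)$ for its marginal on $(Y,Z)$. In this section $0<|\rho|<1$ is arbitrary, and $q(x,y,z)=(1+\rho yz)/8$.

**Lemma 2.** *If $|\rho|<\sinh^2t$, then $\mathbb E_q\log\big(4p_\beta(Y,Z\mid X)\big)\le0$ for all $\beta\in\mathbb R^6$ near $\beta^*=(0,0,0,t,0,0)$.*

### 2.1 Two marginals and a covariance

Given $X=x$ and $H=h$, the spins $Y$ and $Z$ are independent. Every function of a sign is affine, so their means can be written as

$$\tanh(a_2+uh)=\alpha+bh,\qquad \tanh(a_3+vh)=\alpha'+dh .$$

Given only $X=x$, let $m=m(x)$ be the mean of $H$. The means of $Y$ and $Z$ are then

$$\mu=\alpha+bm,\qquad \nu=\alpha'+dm .$$

These quantities all depend continuously on $\beta$, and $|\mu|,|\nu|<1$. Since $H-m$ has conditional mean $0$ and variance $1-m^2$,

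$$
\begin{aligned}
4p_\beta(y,z\mid x)&=\mathbb E_\beta\Big[\big(1+\mu y+b(H-m)y\big)\big(1+\nu z+d(H-m)z\big)\,\Big|\,X=x\Big]\\
&=(1+\mu y)(1+\nu z)+bd\,(1-m^2)\,yz .
\end{aligned}\tag{1}
$$

When the biases vanish, summing out $y$ and $z$ gives the factor $4\cosh u\cosh v$ for either value of $h$. In that case

$$\alpha=\alpha'=0,\qquad b=\tanh u,\qquad d=\tanh v,\qquad m=x\tanh r. \tag{2}$$

### 2.2 Why the marginals outweigh the covariance

*Proof of Lemma 2.* Put

$$V=\operatorname{Var}_q m(X),\qquad W=\frac{(1-m^2)\,YZ}{(1+\mu Y)(1+\nu Z)},$$

so that (1) reads $4p_\beta=(1+\mu Y)(1+\nu Z)(1+bdW)$. Under $q$, each of $Y$ and $Z$ is a fair sign independent of $X$. Hence

$$\mathbb E_q\log(4p_\beta)=\tfrac12\mathbb E_q\log(1-\mu^2)+\tfrac12\mathbb E_q\log(1-\nu^2)+\mathbb E_q\log(1+bdW). \tag{3}$$

Apply $\log(1+s)\le s$ to each term. Since $\mathbb E_q\mu^2\ge\operatorname{Var}_q\mu=b^2V$, and likewise $\mathbb E_q\nu^2\ge d^2V$, we get for every $\beta$

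$$\mathbb E_q\log(4p_\beta)\le-\frac{b^2+d^2}{2}\,V+bd\,\mathbb E_qW\le-\frac{b^2+d^2}{2}\,\big(V-|\mathbb E_qW|\big). \tag{4}$$

At $\beta^*$, equation (2) gives $\mu=\nu=0$ and $m=x\tanh t$, so

$$V-|\mathbb E_qW|=\tanh^2t-|\rho|\operatorname{sech}^2t>0 .$$

By continuity, $V-|\mathbb E_qW|$ stays positive near $\beta^*$. $\square$

## 3 Summing over the branches

*Proof of Theorem 1.* Here $\tanh t=1/2$ and $\sinh^2t=1/3>\rho$. Once $X_0$ is fixed, the Boltzmann weight is a product over the branches. Writing $\beta_j$ for the parameters of branch $j$, we have

$$p_\theta(x_0,y,z)=p_\theta(x_0)\prod_{j=1}^k p_{\beta_j}(y_j,z_j\mid x_0).$$

At $\theta_S$, reversing all spins preserves the joint law, so the first factor is $1/2$. By (1) and (2), factor $j$ is $q_{\rm pair}$ for $j\in S$ and $1/4$ for $j\notin S$. Therefore

$$
\begin{aligned}
\ell_{q_k}(\theta)-\ell_{q_k}(\theta_S)={}&\mathbb E_{q_k}\log\frac{p_\theta(X_0)}{1/2}
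+\sum_{j\in S}\mathbb E_{q_k}\log\frac{p_{\beta_j}(Y_j,Z_j\mid X_0)}{q_{\rm pair}(Y_j,Z_j)}\\
&+\sum_{j\notin S}\mathbb E_{q_k}\log\big(4p_{\beta_j}(Y_j,Z_j\mid X_0)\big).
\end{aligned}
$$

The center term and the terms with $j\in S$ are negatives of KL divergences, averaged over $X_0$ in the latter case. They are never positive. For $\theta$ near $\theta_S$, Lemma 2 makes the remaining terms nonpositive. Thus $\theta_S$ is a local maximum in $\mathbb R^{6k+1}$.

Under $p_{\theta_S}$, the pair $(Y_j,Z_j)$ is correlated exactly when $j\in S$, so this law determines $S$. For $|S|=k$ it equals $q_k$, and hence attains the global maximum. For general $S$, the deficit is $\mathrm{KL}(q_k\|p_{\theta_S})=(k-|S|)\Delta(1/4)$, because KL divergence adds over products. Finally, $2\cdot16^k\,q_k(x_0,y,z)=\prod_j(4+y_jz_j)$ is a positive integer at every state. These integers are the counts of the required sample. $\square$

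## 4 The threshold from the same identity

Theorem 1 does not depend on this section. We show that (3) also gives the other theorem of [1]. Take $k=1$, $q=q_1$ and $0<|\rho|<1$. For $t\ge0$, let $\theta(t)\in\mathbb R^7$ have zero biases and weights $(t,0,0)$. Its visible law is uniform, as in Section 3.

**Theorem 3** (Ferudun [1, Theorem 2])**.** *The point $\theta(t)$ is critical for $\ell_q$, with the following Hessian inertia and type.*

| Condition | $(n_+,n_-,n_0)$ | Type |
|---|---|---|
| $\lvert\rho\rvert<\sinh^2t$ | $(0,5,2)$ | local maximum, neither strict nor global |
| $\lvert\rho\rvert>\sinh^2t$ | $(1,4,2)$ | strict saddle |
| $\lvert\rho\rvert=\sinh^2t$ | $(0,4,3)$ | nonstrict saddle |

*Proof.* Put $\xi=\mathbb E_\theta X$, $\bar\mu=\mathbb E_q\mu$ and $\bar\nu=\mathbb E_q\nu$. Then $(\xi,\bar\mu,\bar\nu,b,d,m(1),m(-1))$ are smooth coordinates, since $\theta$ can be recovered smoothly in three steps. First, $\alpha=\bar\mu-b\,\mathbb E_qm$ and $a_2\pm u=\operatorname{atanh}(\alpha\pm b)$, and similarly for $a_3\pm v$. Next, $c\pm r$ differs from $\operatorname{atanh}m(\pm1)$ by a smooth function of these four parameters. Last, the bias of $X$ differs from $\operatorname{atanh}\xi$ by a smooth function of $\beta$.

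The quantity $\ell_q+\log8$ is the sum of $\frac12\log(1-\xi^2)$ and (3). At $\theta(t)$, all of $\xi,\mu,\nu,b,d$ vanish. Using $\mathbb E_q\mu^2=\bar\mu^2+b^2V$ and $\mathbb E_q\nu^2=\bar\nu^2+d^2V$, we obtain

$$\ell_q+\log8=-\frac{\xi^2+\bar\mu^2+\bar\nu^2}{2}-\frac{b^2+d^2}{2}\tanh^2t+bd\,\rho\operatorname{sech}^2t+O\big(\|\theta-\theta(t)\|^3\big).$$

So the point is critical, and in these coordinates the Hessian eigenvalues are

$$-1,\quad-1,\quad-1,\quad-\tanh^2t\pm\rho\operatorname{sech}^2t,\quad0,\quad0.$$

Inertia at a critical point does not depend on the coordinates. This proves the middle column and the second row.

In the first row, local maximality follows from Lemma 2 and $\log(1-\xi^2)\le0$. It is not strict, since $\ell_q(\theta(s))$ is constant in $s$. It is not global, since zero biases and weights $(0,u,v)$ with $\tanh u\tanh v=\rho$ represent $q$.

In the third row $t>0$. Every open neighborhood of $\theta(t)$ contains a strict saddle $\theta(s)$ with $0\le s<t$ and the same likelihood, and so it contains points of higher likelihood. A negative eigenvalue supplies points of lower likelihood. $\square$

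## 5 Scope, earlier work and a check

Both theorems, the example and the idea of conditioning on the center are due to Ferudun [1], whose proof is the only earlier one we know. It establishes the three-leaf maximum through a Walsh expansion, a change of coordinates, a manifold of critical points, its normal Hessian and a Taylor estimate uniform along that manifold. A further lemma profiles out the center bias to reach the conditional bound [1, Lemma 3]. The contribution here is inequality (4), which gives that bound directly and removes all of these steps from the proof of Theorem 1.

The inequality also explains the threshold. At a trap, $X$ accounts for a share $\tanh^2t$ of the variance of $H$. Coupling $Y$ and $Z$ to $H$ passes this share on as unwanted dependence on $X$. Only the remaining share $\operatorname{sech}^2t$ creates conditional covariance, which the data reward at rate $|\rho|$.

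Identity (1) is the standard covariance formula for a binary latent class, applied conditionally on $X$; see Zwiernik and Smith [2, equation (2) and Proposition 2.5]. The coordinates of Section 4 are a variant of their mean and regression parameters. The points $\theta(t)$ lie in the singular locus described by Allman et al. [3, Proposition 6]. Lines of critical points containing local extrema or saddles were studied by Fukumizu and Amari [4] for perceptrons and by Fukumizu, Akaho and Amari [5] for mixtures. The argument by nearby saddles at the end of Section 4 is familiar from that setting. For squared loss, Furman et al. [6, Appendix G] give a spurious local minimum on a three-leaf tensor network. No result of these papers is assumed above.

The proofs use no machine computation, and the constant in (4) can be checked by hand. Take the values of $\rho$ and $t$ in Theorem 1, zero biases and weights $(t,u,u)$, and put $s=\tanh^2u$. Summing over the eight states gives

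$$\mathbb E_q\log(4p_\beta)=\tfrac5{16}\log(1+s+s^2)+\tfrac38\log(1-s)=-\tfrac{s}{16}+O(s^2).$$

The right side of (4) is $-s\big(\frac14-\frac3{16}\big)+O(s^2)$, so the bound is exact to leading order in this direction.

As in [1], the maxima are local in parameter space, and no lower bound on the cost of training is claimed.
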